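# Forward-Backward Splitting for Lipschitz Accretive Operators in Smooth Strictly Convex Spaces of Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for forward-backward splitting usually require the forward operator to be inverse strongly accretive, and a rotation of the Euclidean plane shows why. We prove that, in a smooth and strictly convex real normed space of finite dimension, this rotation is the only obstruction. Suppose that no Euclidean plane in the space is the range of a norm-one projection, as in $\ell^p_d$ with $1<p<\infty$, $p\ne2$. Then there is $\varepsilon>0$, depending only on the space, such that the method converges for every $L$-Lipschitz $A$ and $m$-accretive $B$ whose sum is accretive and has a zero, provided that the steps satisfy $r_nL\le\varepsilon$ and $\sum r_n=\infty$. The iteration mapping need not be nonexpansive, yet the iterates have finite length and, for constant steps, the residual is $o(1/n)$. The proof rests on two maximal regularity estimates for the forced implicit Euler scheme, uniform over all $m$-accretive operators. The estimates and the convergence theorem all fail when such a plane is present. The convergence theorem also fails in $\ell^p$ and $L^p(0,1)$ for $1<p<\infty$.

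## 1. Introduction

Let $X$ be a real Banach space, $A$ a single-valued operator and $B$ an $m$-accretive operator in $X$, with resolvents $J_r^B=(I+rB)^{-1}$. A basic way of solving

$$0\in(A+B)x \tag{1.1}$$

is the forward-backward method [1, 2],

$$x_n=J^B_{r_n}(x_{n-1}-r_nAx_{n-1}). \tag{1.2}$$

López, Martín-Márquez, Wang, and Xu [3] studied its version with relaxations and errors,

$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n\big(J^B_{r_n}(x_{n-1}-r_n(Ax_{n-1}+a_n))+b_n\big), \tag{1.3}$$

in uniformly convex and $q$-uniformly smooth spaces. They obtained weak convergence when $A$ is *inverse strongly accretive* of order $q$, that is,

$$\langle Ax-Ay,\mathcal J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q \tag{1.4}$$

for some $\alpha>0$, where $\mathcal J_q$ is the generalized duality mapping. This condition makes $I-rA$ nonexpansive for small $r$. It is the usual hypothesis in the subject (see also [4–6]).

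In a Hilbert space, (1.4) cannot be weakened to accretivity and Lipschitz continuity. If $A$ rotates the plane by a right angle and $B=0$, then (1.2) spirals outward. The standard remedy is to change the algorithm [7, 8]. This example, however, depends on the symmetry of the Euclidean norm. We therefore ask: *does the unmodified method still need (1.4) when the norm is not Euclidean?*

The closest earlier result is due to Davydov, Jafarpour, Proskurnikov, and Bullo [9]. For weighted $\ell^1$ and $\ell^\infty$ norms on $\mathbb R^d$, they showed that $I-rA$ is nonexpansive whenever $A$ is Lipschitz and accretive and $r$ is small, so that the averaged method converges. This argument does not extend to the spaces of [3]. On $\ell^p_2$, $1<p<\infty$, the operator

$$A(s,t)=(s,\,(p-1)t-ps)$$

is accretive by Young's inequality, but $(I-rA)(1,1)=(1-r,1+r)$ is longer than $(1,1)$ for every $r>0$. (For $p=4$, compare the matrices in [10].) Thus a step of (1.2) may increase the distance to the unique solution.

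We answer the question for the finite-dimensional spaces that are smooth and strictly convex. Call $X$ *rotation-free* if no two-dimensional Euclidean subspace of $X$ is the range of a linear projection of norm one. We shall prove that (1.2) converges with small constant steps, for all solvable problems in which $A$ is Lipschitz and is accretive on the domain of $B$, if and only if $X$ is rotation-free. In that case the residual is $O(1/n)$ uniformly and $o(1/n)$ for each problem. In the Euclidean plane, by comparison, the worst-case residual has order $n^{-1/2}$ even for $A=0$ [11]. In Hilbert spaces the rate $o(1/n)$ has been obtained by adding momentum, with (1.4) still assumed [12].

Our approach is to regard (1.2) as a forced implicit Euler scheme for $A+B$. We bound the length and the velocity of any such scheme in terms of the forcing, with constants independent of the operator and of the steps. The geometric condition comes from Lemmens and van Gaans [13], whose theorem on orbits of nonexpansive mappings is an ingredient of the proof; related results for flows appear in [10]. Those results concern unforced nonexpansive dynamics. Our length estimate is also related in spirit to the rectifiability of self-contracted curves [14], although our sequences need not be self-contracted.

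Section 2 collects the facts that we use. Section 3 contains the two estimates, the convergence theorems, and counterexamples for spaces that are not rotation-free and for $\ell^p$ and $L^p(0,1)$. Section 4 treats variational inequalities, pseudocontractions, and evolution equations.

## 2. Preliminaries

Except in Theorem 3.11, $X$ is a finite-dimensional, smooth, and strictly convex real normed space. We write $\mathcal J$ for its normalized duality mapping and put $j(x)=\mathcal J(x)/\|x\|$ for $x\ne0$. Since $j$ is continuous and the unit sphere is compact,

$$\omega(t):=\sup\{\|j(y)-j(x)\|:x\ne0,\ \|y-x\|\le t\|x\|\},\qquad 0<t<1, \tag{2.1}$$

tends to $0$ as $t\to0$. The function

$$\Delta(u,v):=\tfrac12\|u\|^2-\tfrac12\|v\|^2-\langle u-v,\mathcal J(v)\rangle \tag{2.2}$$

is continuous and, by strict convexity, positive for $u\ne v$.

Every non-Euclidean plane is rotation-free. So is $\ell^p_d$ for $1<p<\infty$, $p\ne2$, because the range of a norm-one projection on this space is isometric to some $\ell^p_k$ (Andô [15]).

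An operator $F:X\to2^X$ is *accretive* if $\langle f-g,\mathcal J(x-z)\rangle\ge0$ whenever $f\in Fx$ and $g\in Fz$. It is *$m$-accretive* if, in addition, $I+rF$ is onto for some, and hence every, $r>0$. Its resolvents $J_r^F$ are then nonexpansive, and $J_r^Fx\to x$ as $r\to0$ for $x\in\overline{\operatorname{dom}F}$.

Put $F_0=F$ and $F_\mu=(I-J_\mu^F)/\mu$ for $\mu>0$. The operator $F_\mu$ is $m$-accretive, has the same zeros as $F$, and satisfies

$$J_\lambda^{F_\mu}=\frac{\mu}{\lambda+\mu}I+\frac{\lambda}{\lambda+\mu}J^F_{\lambda+\mu},\qquad\lambda>0. \tag{2.3}$$

**Theorem 2.1** (Crandall and Liggett, Bénilan; see [16, Chapter III]). *An $m$-accretive operator $F$ generates a continuous semigroup $U(t)$ of nonexpansive mappings of $\overline{\operatorname{dom}F}$, whose common fixed points are the zeros of $F$. If $v:[0,\infty)\to\overline{\operatorname{dom}F}$ is continuous and*

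$$\tfrac12\|v(t)-z\|^2-\tfrac12\|v(s)-z\|^2\le-\int_s^t\langle g,\mathcal J(v(\sigma)-z)\rangle\,d\sigma \tag{2.4}$$

*whenever $0\le s\le t$ and $g\in Fz$, then $v(t)=U(t)v(0)$.*

**Theorem 2.2** (see Lemmens and van Gaans [13]). *If $X$ is rotation-free, then every bounded orbit of a nonexpansive mapping $X\to X$ converges to a periodic orbit.*

We need the following consequence for semigroups.

**Lemma 2.3.** *Let $X$ be rotation-free and let $F$ be $m$-accretive with a zero. Then every trajectory $U(t)x$ converges to a zero of $F$.*

*Proof.* The resolvents of $F$ are nonexpansive and have a common fixed point. By the Arzelà–Ascoli theorem, they converge along some sequence $r\to0$ to a nonexpansive retraction $\Pi$ of $X$ onto $\overline{\operatorname{dom}F}$. All orbits of the mappings $U(t)\Pi$ are bounded.

Theorem 2.2, applied to $U(1)\Pi$, gives an integer $k\ge1$ such that $U(kn)x\to y=U(k)y$. Every point of the closed curve $\{U(t)y:t\ge0\}$ is a cluster point of the orbit of $y$ under $U(\sqrt2)\Pi$. By Theorem 2.2 this connected set is finite, so it equals $\{y\}$. Hence $y$ is a zero of $F$, and $\|U(t)x-y\|$ decreases to $0$. □

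## 3. Splitting Methods for Lipschitz Accretive Operators

Let $F$ be $m$-accretive. A *chain* for $F$ consists of points $x_0,\dots,x_N$, steps $r_n>0$, and vectors $f_n\in Fx_n$ for $1\le n\le N$. We put

$$d_n=x_{n-1}-x_n,\qquad e_n=d_n-r_nf_n,$$

so that $x_n=J^F_{r_n}(x_{n-1}-e_n)$. The chain is *exact* if all $e_n$ vanish.

For an interval of indices $I=[a,b]$ and a subspace $V\subset X$, define

$$\ell(I)=\sum\|d_n\|,\quad \ell_V(I)=\sum\operatorname{dist}(d_n,V),\quad E(I)=\sum\|e_n\|,\quad\tau(I)=\sum r_n,$$

where the sums run over $a<n\le b$. Let $D(I)$ be the diameter of $\{x_a,\dots,x_b\}$. We omit $I$ when $I=[0,N]$.

For $s,t>0$, the data $(sx_n,\,tr_n,\,sf_n/t)$ form a chain for the $m$-accretive operator $x\mapsto(s/t)F(x/s)$. Space and time may therefore be rescaled independently.

If $g\in Fz$ and $x_n\ne z$, convexity of the norm and accretivity give

$$\|x_{n-1}-z\|-\|x_n-z\|\ge\langle d_n,j(x_n-z)\rangle\ge r_n\langle g,j(x_n-z)\rangle-\|e_n\|. \tag{3.1}$$

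**Lemma 3.1.** *For every chain, the following hold.*

(i) *If $g\in Fz$ and $I=[a,b]$, then $\|x_b-z\|\le\|x_a-z\|+\tau(I)\|g\|+E(I)$.*

(ii) *Let $a\ge1$, $y_a=x_a$, and $y_n=J^F_{r_n}y_{n-1}$ for $n>a$. Then $\|x_n-y_n\|\le E([a,n])$, and the numbers $\|y_{n-1}-y_n\|/r_n$ are nonincreasing and at most $\|f_a\|$.*

*Proof.* Since $z=J_r^F(z+rg)$, part (i) follows from nonexpansiveness of the resolvents, as does the first claim in (ii). For the second claim, apply (i) to one step of $\{y_n\}$ with $z=y_{n-1}$. □

### 3.1. An Estimate of the Length

In Subsections 3.1–3.3, *the space $X$ is rotation-free*. All constants may depend on $X$, but not on the operators.

We first show that an exact chain which stays in a bounded set for a long time ends near an approximate zero.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is $T>0$ with the following property. If an exact chain satisfies $D\le3$, $\|f_n\|\le3$ for all $n$, and $\tau\ge T$, then there are $z$ and $g\in Fz$ with $\|x_N-z\|\le\delta$ and $\|g\|\le\delta$.*

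*Proof.* Suppose that there are counterexamples, with operators $F^i$ and durations $\tau_i\to\infty$. We suppress $i$ in the notation for their chains and translate so that $x_N=0$. Then $\|f_N\|>\delta$, since otherwise $z=x_N$ would do. Lemma 3.1(ii) gives

$$\delta r_n<\|d_n\|\le3\quad\text{for all }n. \tag{3.2}$$

The nonexpansive mappings $(I+F^i)^{-1}$ send $0$ into the ball of radius $3$. Along a subsequence, they converge uniformly on bounded sets to a mapping $R$. Let $F$ have graph $\{(Rw,w-Rw):w\in X\}$. Each point of this graph is a limit of points of the graphs of the $F^i$, and each cluster point of a sequence of such points lies in it. In particular, $F$ is $m$-accretive. Put $Z=F^{-1}(0)$. It suffices to prove $0\in Z$, because approximating $(0,0)$ by points of the graph of $F^i$ then gives a contradiction.

*Step 1: there are few long steps.* We compare the chain with a resolvent, a device familiar from semigroup theory (cf. [17]). Let $z_i=(I+\tau_iF^i)^{-1}0$, so that $-z_i/\tau_i\in F^iz_i$. If $\|z_i\|>6$, then $\langle-z_i,j(x_n-z_i)\rangle\ge\|z_i\|-6$, and summing (3.1) gives $3\ge\|z_i\|-6$. Thus $\|z_i\|\le9$ in all cases. Consequently $Z\ne\emptyset$.

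For any $g\in F^iz$, accretivity gives

$$\tfrac12\|x_n-z\|^2-\tfrac12\|x_{n-1}-z\|^2+\Delta(x_{n-1}-z,x_n-z)\le-r_n\langle g,\mathcal J(x_n-z)\rangle. \tag{3.3}$$

Taking $z=z_i$ and $g=-z_i/\tau_i$, we obtain $\sum_n\Delta(x_{n-1}-z_i,x_n-z_i)\le180$. The arguments of $\Delta$ here lie in the ball of radius $12$. By (3.2) and compactness, for each integer $m\ge1$ the number of steps with $r_n>1/m$ is at most some $C_m$ independent of $i$.

*Step 2: passage to a trajectory.* Let $u_i:[-\tau_i,0]\to X$ be the piecewise affine path that spends time $r_n$ going from $x_{n-1}$ to $x_n$. These paths are uniformly bounded and $3$-Lipschitz. We may assume that they converge locally uniformly to a path $u$ on $(-\infty,0]$.

Every terminal part of $u_i$ is an exact chain, possibly with a shortened first step. Apply Lemma 3.1(i) to it, using points of the graph of $F^i$ that tend to $(z,0)$, where $z\in Z$. In the limit $\|z\|\le\|u(t)-z\|$, and so

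$$\operatorname{dist}(0,Z)\le\operatorname{dist}(u(t),Z),\qquad t\le0. \tag{3.4}$$

Put $s_m=(C_m+1)(m+3/\delta)$. Choose increasing indices $i_m$ such that $\tau_{i_m}\ge s_m$ and $\|u_{i_m}-u\|\le1/m$ on $[-s_m,0]$. By Step 1 and (3.2), this interval contains an interval $[t_m,t_m+m]$ covered by steps of $u_{i_m}$ of duration at most $1/m$.

A subsequence of the paths $u_{i_m}(t_m+\cdot)$ converges locally uniformly to a path $v$ on $[0,\infty)$. Its values lie in $\operatorname{dom}F$, because $\|f_n\|\le3$. Summing (3.3), dropping $\Delta$, and passing to the limit in the Riemann sums shows that $v$ satisfies (2.4). By Theorem 2.1 and Lemma 2.3, $\operatorname{dist}(v(t),Z)\to0$. On the other hand, (3.4) gives $\operatorname{dist}(0,Z)\le\operatorname{dist}(v(t),Z)$ for all $t$. Since $Z$ is closed, $0\in Z$. □

Along a forced chain, $\|f_n\|$ need not decrease. We deal with this by selecting the fastest of many consecutive pieces.

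**Lemma 3.3.** *For each $\delta\in(0,1)$ there is an integer $P$ with the following property. Let a chain satisfy $D\le1$ and $E\le\delta$. Let $I_k=[n_{k-1},n_k]$, $1\le k\le P$, satisfy $0<\ell(I_k)\le2$, and let $I'$ be one of these intervals with the least value of $\tau$. Then for each $n\in[n_P,N]$ there are $z$ and $g\in Fz$ such that*

$$\|x_n-z\|\le2\delta,\qquad\tau(I')\|g\|\le\delta. \tag{3.5}$$

*Proof.* Take $P\ge T+1$, with $T$ from Lemma 3.2, and rescale time so that $\tau(I')=1$. The sum of $r_n\|f_n\|$ over $I_1$ is at most $\ell(I_1)+E\le3$, while $\tau(I_1)\ge1$. Hence $\|f_a\|\le3$ for some $a\in(n_0,n_1]$.

By Lemma 3.1(ii), the exact chain $y_a,\dots,y_n$ starting at $x_a$ stays within $\delta$ of the given chain, and its diameter and velocities are at most $3$. Its duration is at least $P-1$. Lemma 3.2 now gives (3.5). □

The next lemma shows that a distant approximate zero controls the variation of one more linear functional.

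**Lemma 3.4.** *Let $I=[a,b]$, $g\in Fz$, $z\ne x_b$, and $0<t<1$. Suppose that*

$$D(I)\le t\|x_b-z\|,\qquad\operatorname{dist}(x_b-z,V)\le\tfrac13\|x_b-z\|.$$

*Then $V$ has a subspace $W$ of codimension one such that*

$$\ell_W(I)\le3\ell_V(I)+2D(I)+4\big(\tau(I)\|g\|+E(I)+\omega(t)\ell(I)\big). \tag{3.6}$$

*Proof.* Let $\varphi=j(x_b-z)$. By (2.1) and (3.1),

$$\varphi(d_n)\ge-r_n\|g\|-\|e_n\|-\omega(t)\|d_n\|,\qquad a<n\le b.$$

Since $\sum\varphi(d_n)=\varphi(x_a-x_b)\le D(I)$, it follows that

$$\sum|\varphi(d_n)|\le D(I)+2\big(\tau(I)\|g\|+E(I)+\omega(t)\ell(I)\big). \tag{3.7}$$

A point $v\in V$ nearest to $x_b-z$ satisfies $\varphi(v)\ge\frac23\|x_b-z\|\ge\frac12\|v\|$. So $W=V\cap\ker\varphi$ has codimension one in $V$. For $u\in V$, the vector $u-\varphi(u)v/\varphi(v)$ lies in $W$, whence $\operatorname{dist}(u,W)\le2|\varphi(u)|$. Choosing $u$ nearest to $d_n$, we get

$$\operatorname{dist}(d_n,W)\le3\operatorname{dist}(d_n,V)+2|\varphi(d_n)|.$$

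Now sum and use (3.7). □

**Theorem 3.5.** *Let $X$ be rotation-free. There is $K\ge1$ such that every chain for every $m$-accretive operator satisfies*

$$\sum_{n=1}^N\|x_n-x_{n-1}\|\le K\Big(\|x_N-x_0\|+\sum_{n=1}^N\|e_n\|\Big). \tag{3.8}$$

*Proof.* We show by induction on $k$ that there is $K_k$ such that

$$\ell\le K_k(D+E+\ell_V) \tag{3.9}$$

for all chains and all subspaces $V$ of dimension $k$. For $k=0$, take $K_0=1$.

Let $k\ge1$. Choose $\delta\in(0,1/100)$ with

$$K_{k-1}\big(42\delta+8\omega(50\delta)\big)<1. \tag{3.10}$$

Take $P$ from Lemma 3.3. Choose an integer $Q$ such that, among any $Q$ points of a set of diameter at most $1$, two are within $\delta$ of each other. Put $M=4PQ$.

Call $I=[a,b]$ *critical* if $\ell(I)>MD(I)$, while $\ell([n,b])\le MD([n,b])$ for all $a<n\le b$. A critical interval satisfies $\ell(I)\le(M+1)D(I)$. We claim that it also satisfies

$$E(I)+\ell_V(I)>\delta D(I). \tag{3.11}$$

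Suppose not, and rescale so that $D(I)=1$. Each step in $I$ has length at most $1$. Starting from $a$, we can therefore cut off $PQ$ consecutive intervals, each of length $\ell$ in $[1,2)$. If $m$ is the right endpoint of the last one, then $\ell([m,b])>M/2$. Criticality gives

$$D([m,b])>\tfrac12. \tag{3.12}$$

Divide these intervals into $Q$ consecutive groups of $P$, and select from each group an interval with the least value of $\tau$. Two selected intervals have initial points within $\delta$ of each other. Let $I'=[s,t]$ be the earlier one, and let $s'$ be the left endpoint of the later one. We apply Lemma 3.3 twice, to the chain on $I$ and the group containing $I'$.

First take $n=s'$. We obtain $g'\in Fz'$ with $\|x_s-z'\|\le3\delta$ and $\tau(I')\|g'\|\le\delta$. By Lemma 3.1(i), all points indexed by $I'$ are within $5\delta$ of $z'$. Thus $D(I')\le10\delta$.

Next, by (3.12), take $n\in[m,b]$ with $\|x_n-x_t\|>1/4$, and let $g\in Fz$ satisfy (3.5). Then

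$$\|x_t-z\|>\tfrac15,\qquad\operatorname{dist}(x_t-z,V)\le\ell_V(I)+2\delta\le3\delta.$$

Lemma 3.4 applies to $I'$ with parameter $50\delta$. It gives a subspace $W$ of dimension $k-1$ with $\ell_W(I')\le31\delta+8\omega(50\delta)$. By the induction hypothesis,

$$1\le\ell(I')\le K_{k-1}\big(10\delta+\delta+31\delta+8\omega(50\delta)\big).$$

This contradicts (3.10) and proves (3.11).

Now consider any chain. Starting with $b=N$, take the largest $a$, if there is one, with $\ell([a,b])>MD([a,b])$. The interval $[a,b]$ is critical. Remove it and repeat with $b=a$. The initial interval that finally remains has length at most $MD$. By (3.11),

$$\ell\le MD+\frac{M+1}{\delta}(E+\ell_V).$$

This completes the induction. Taking $V=X$, we obtain $\ell\le K_*(D+E)$ with $K_*=K_{\dim X}$.

It remains to replace $D$ by $c=\|x_N-x_0\|$. Form the chain that starts at $x_0$ and runs through $x_1,\dots,x_N$ a total of $m$ times, with the same $r_n$ and $f_n$. At each junction, $d_1$ and $e_1$ change by $x_N-x_0$. Hence

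$$m(\ell-c)\le K_*\big(D+m(E+c)\big).$$

Dividing by $m$ and letting $m\to\infty$ gives (3.8) with $K=K_*+1$. □

### 3.2. An Estimate of the Velocity

Theorem 3.5 leads to a pointwise bound in terms of the one-sided maximal function of the forcing.

**Theorem 3.6.** *Let $X$ be rotation-free. There is $K'$ such that, for every $m$-accretive $F$, every chain for $F$ with $N\ge1$, and every $f_0\in Fx_0$,*

$$\|f_N\|\le K'\Big(\|f_0\|+\max_{0\le n<N}\frac{E([n,N])}{\tau([n,N])}\Big). \tag{3.13}$$

*Proof.* Cover the unit sphere by $\nu$ sets of diameter at most $1/4$. Choose an integer $s$ with $(4/3)^s>2K$, and put $m=\nu s+1$ and $\Lambda=32K$. Let $H$ be any number larger than the expression in parentheses in (3.13). We show that $\|f_N\|\le\Lambda^mH$, which gives the theorem with $K'=\Lambda^m$.

Suppose not. For $1\le i\le m$, let $n_i$ be the largest index with $\|f_{n_i}\|\le\Lambda^iH$. Then $0\le n_1\le\dots\le n_m<N$. Put $I_i=[n_i,N]$ and $\rho_i=\|x_{n_i}-x_N\|$. We have

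$$E(I_i)\le H\tau(I_i),\qquad\Lambda^iH\tau(I_i)<\ell(I_i)+E(I_i).$$

Therefore $H\tau(I_i)\le2\Lambda^{-i}\ell(I_i)$, and (3.8) gives $0<\ell(I_i)\le2K\rho_i$. In particular,

$$\rho_k\le\ell(I_i)\le2K\rho_i,\qquad i<k. \tag{3.14}$$

For $i<k$, apply Lemma 3.1(i) on $I_k$ with $z=x_{n_i}$ and $g=f_{n_i}$:

$$\rho_i\le\|x_{n_k}-x_{n_i}\|+(\Lambda^i+1)H\tau(I_k)\le\|x_{n_k}-x_{n_i}\|+\tfrac14\rho_k.$$

If the directions $(x_{n_i}-x_N)/\rho_i$ and $(x_{n_k}-x_N)/\rho_k$ lie in the same set of the cover, this implies

$$\rho_i\le|\rho_k-\rho_i|+\tfrac12\rho_k.$$

Since $\rho_k>0$, we must have $\rho_k\ge\frac43\rho_i$. Some set of the cover contains $s+1$ of the $m$ directions. The first and last of these violate (3.14). □

From now on, we enlarge $K$ so that both (3.8) and (3.13) hold with the constant $K$, and we put

$$\varepsilon=\frac1{8K}. \tag{3.15}$$

### 3.3. Convergence

The next theorem requires only the sum $A+B$ to be accretive. This holds in particular when $A$ is accretive on $\operatorname{dom}B$.

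**Theorem 3.7.** *Let $X$ be finite-dimensional, smooth, strictly convex, and rotation-free. Let $A:X\to X$ be $L$-Lipschitz and let $B$ be $m$-accretive. Suppose that $A+B$ is accretive and $S=(A+B)^{-1}(0)\ne\emptyset$. Define $\{x_n\}$ by (1.3), where $x_0\in X$, $\alpha_n\in(0,1]$, and $r_n>0$. Assume that*

(i) $\beta:=\sum_n(r_n\|a_n\|+2\|b_n\|)<\infty$;

(ii) *$(1-\alpha_n)r_n$ is independent of $n$, and $\sum_n\alpha_nr_n=\infty$;*

(iii) *$r_nL\le\varepsilon$ for all $n$.*

*Then $\{x_n\}$ converges to a point of $S$, and*

$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|\le4K\operatorname{dist}(x_0,S)+8K\beta. \tag{3.16}$$

Condition (ii) covers the unrelaxed method with any nonsummable steps, and the relaxed method with any constant parameters.

*Proof.* Put $F=A+B$. If $rL<1$, then $x\mapsto J_r^B(y-rAx)$ is a strict contraction, and its fixed point solves $y\in x+rFx$. Hence $F$ is $m$-accretive. Let $\mu=(1-\alpha_n)r_n$, $\lambda_n=\alpha_nr_n$, and $G=F_\mu$.

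The point $w_n=J^B_{r_n}(x_{n-1}-r_n(Ax_{n-1}+a_n))$ satisfies

$$w_n=J^F_{r_n}\big(x_{n-1}+r_n(Aw_n-Ax_{n-1}-a_n)\big).$$

Put $y_0=x_0$ and $y_n=J^G_{\lambda_n}x_{n-1}$. By (2.3), $y_n=(1-\alpha_n)x_{n-1}+\alpha_nJ^F_{r_n}x_{n-1}$. Therefore

$$\begin{aligned}\|x_n-y_n\|&\le\alpha_n\big(\varepsilon\|w_n-x_{n-1}\|+r_n\|a_n\|+\|b_n\|\big)\\&\le\varepsilon\|x_n-x_{n-1}\|+r_n\|a_n\|+2\|b_n\|.\end{aligned}$$

Write $\ell_N=\sum_{n=1}^N\|x_n-x_{n-1}\|$ and $\Gamma_N=\sum_{n=1}^N\|x_n-y_n\|$. Then $\Gamma_N\le\varepsilon\ell_N+\beta$.

The points $y_n$ form a chain for $G$, with steps $\lambda_n$ and errors $e_n=y_{n-1}-x_{n-1}$. Lemma 3.1(i) gives $\|y_N-y_0\|\le2\operatorname{dist}(x_0,S)+\Gamma_N$. By Theorem 3.5 and (3.15),

$$\begin{aligned}\ell_N&\le K\big(2\operatorname{dist}(x_0,S)+2\Gamma_N\big)+2\Gamma_N\\&\le2K\operatorname{dist}(x_0,S)+\tfrac12\ell_N+4K\beta.\end{aligned}$$

This proves (3.16). It follows that $x_n$ and $y_n$ converge to a common limit $x$, and that $\sum\|e_n\|<\infty$.

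Let $z=J_1^Gx$ and $g=x-z\in Gz$. If $g\ne0$, then $\langle g,j(y_n-z)\rangle\to\|g\|$. For large $n$, (3.1) would then give

$$\|y_{n-1}-z\|-\|y_n-z\|\ge\tfrac12\lambda_n\|g\|-\|e_n\|,$$

which is impossible because $\sum\lambda_n=\infty$. Hence $g=0$ and $x=z\in S$. □

**Theorem 3.8.** *Under the assumptions of Theorem 3.7, let $\alpha_n=1$ and $a_n=b_n=0$, and put $t_N=r_1+\dots+r_N$. Then*

$$\operatorname{dist}\big(0,(A+B)x_N\big)\le\frac{16K^2\operatorname{dist}(x_0,S)}{t_N}, \tag{3.17}$$

*and the left-hand side is $o(1/t_N)$ as $N\to\infty$.*

*Proof.* The vectors $f_n=d_n/r_n+Ax_n-Ax_{n-1}$ lie in $(A+B)x_n$. They make $\{x_n\}$ a chain with $\|e_n\|\le\varepsilon\|d_n\|$. Thus $\|e_n\|\le2\varepsilon r_n\|f_n\|$ and $r_n\|f_n\|\le2\|d_n\|$.

For $1\le m\le N$, let $H=\max_{m\le n\le N}\|f_n\|$. Theorem 3.6, applied to the chains starting at $x_m$, gives $H\le K(\|f_m\|+2\varepsilon H)$. Hence

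$$\|f_N\|\le2K\|f_m\|,\qquad1\le m\le N. \tag{3.18}$$

With $t_0=0$, we deduce that

$$(t_N-t_m)\|f_N\|\le4K\sum_{n>m}\|d_n\|,\qquad0\le m<N.$$

Taking $m=0$ and using (3.16) gives (3.17). Letting first $N$ and then $m$ tend to infinity gives $t_N\|f_N\|\to0$. □

*Remark 3.9.* The order of the uniform bound (3.17) is already optimal on the real line. For $A=0$ and $B=\partial(c|\cdot|)$, the residual equals $c$ as long as $t_N<|x_0|/c$. The constants $K$ and $\varepsilon$ come from a compactness argument, and the proof gives no numerical values for them.

### 3.4. Divergence

Each of the preceding theorems characterizes the rotation-free spaces.

**Theorem 3.10.** *Let $X$ be finite-dimensional, smooth, and strictly convex, but not rotation-free. Then there are an $m$-accretive $B$ and a linear $A$, accretive on $\operatorname{dom}B$, such that $S=\{0\}$ and (1.2) has an unbounded orbit for every constant step $r>0$. Moreover, neither (3.8) nor (3.13) holds in $X$ with any constant.*

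*Proof.* Let $\Pi$ be a norm-one projection onto a Euclidean plane $Y$, and let $R$ rotate $Y$ by a right angle. Put $A=R\Pi$. Let $By=\ker\Pi$ for $y\in Y$, and $By=\emptyset$ otherwise. Then $B$ is $m$-accretive with $J_r^B=\Pi$, the operator $A$ is accretive on $Y$, and $S=\{0\}$. For $x_0\in Y$,

$$\|x_n\|=(1+r^2)^{n/2}\|x_0\|.$$

The proof of (3.16) used only the estimate (3.8), and the proof of (3.18) used only (3.13). Here $f_n=Rx_n$, so both conclusions fail for $x_0\ne0$, however small $r$ is. □

For $p\ne2$, the infinite-dimensional $L^p$ spaces are also rotation-free. Nevertheless, Theorem 3.7 does not extend to them.

**Theorem 3.11.** *Let $1<p<\infty$, and let $X$ be the real space $\ell^p$ or $L^p(0,1)$. There is a bounded linear accretive operator $A$ on $X$ such that $I-rA$ has an unbounded orbit for every $r>0$. Moreover, any constants $\varepsilon$ for which Theorem 3.7 holds in $\ell^p_d$ must tend to $0$ as $d\to\infty$.*

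*Proof.* We start from a discrete transport operator with diffusion, and cancel most of the diffusion at low frequencies by averaging over many scales.

*Step 1: scalar inequalities.* For $s\in\mathbb R$, put $s^*=|s|^{p-1}\operatorname{sgn}s$ and $\tilde s=|s|^{p/2}\operatorname{sgn}s$. Let $c=4(p-1)/p^2$. For $s\ne t$, define

$$\Phi(s,t)=\frac{(t-s)(t^*-s^*)}{c(\tilde t-\tilde s)^2},\qquad
\Psi(s,t)=\frac{ts^*-st^*-(2/p-1)(|t|^p-|s|^p)}{2c(\tilde t-\tilde s)^2}.$$

The Cauchy–Schwarz inequality for $\int_s^t|y|^{p/2-1}dy$ gives $\Phi\ge1$; this is the Stroock–Varopoulos inequality. Taylor's formula gives $\Phi\to1$ and $\Psi\to0$ as $t/s\to1$. Both functions are continuous and homogeneous of degree zero, so $\Phi,|\Psi|\le C$ for some $C=C(p)$.

Put $M=4C$, fix $\theta\in(0,1]$, and let $\eta=\theta/(2M+2)$. Choose $R\ge2$ so that $\Phi\le1+\eta$ and $|\Psi|\le\eta$ unless

$$\max(|\tilde s|,|\tilde t|)\le R|\tilde t-\tilde s|.$$

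Call a pair $(s,t)$ *steep* if it satisfies this last inequality.

On $\ell^p(\mathbb Z_N)$, define

$$(Gx)_k=\frac{x_{k+1}-x_{k-1}}2,\qquad(L_hx)_k=\frac{2x_k-x_{k+h}-x_{k-h}}{h^2}.$$

Given $x$, put $u_k=\tilde x_k$, $w_h(k)=(u_{k+h}-u_k)/h$, and $w=w_1$. Let $\sigma_h$ be the sum of $w_h(k)^2$ over those $k$ for which $(x_k,x_{k+h})$ is steep. Summation by parts gives

$$\begin{aligned}
\langle Gx,x^*\rangle&\ge-c\big(\eta\|w\|_2^2+C\sigma_1\big),\\
\langle L_1x,x^*\rangle&\ge c\|w\|_2^2,\\
\langle L_hx,x^*\rangle&\le c\big((1+\eta)\|w_h\|_2^2+C\sigma_h\big).
\end{aligned} \tag{3.19}$$

*Step 2: the steep pairs.* For $h\ge2R$, we have

$$\sigma_1\le4\sigma_h+4\|w-w_h\|_2^2. \tag{3.20}$$

Indeed, let $(x_k,x_{k+1})$ be steep. Either $|w(k)|\le2|w(k)-w_h(k)|$, or $|w(k)|\le2|w_h(k)|$. In the second case $|u_k|\le2R|w_h(k)|\le|u_{k+h}-u_k|$, so $(x_k,x_{k+h})$ is steep.

We also have

$$\sigma_h\le2R\|w_h\|_2\,\|w_h(\cdot+h)-w_h\|_2. \tag{3.21}$$

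To see this, let $v_k=u_{k+h}-u_k$ and $\Theta(a,v)=v\operatorname{sgn}(a)\min(|a|,R|v|)$. The difference $\Theta(u_{k+h},v_k)-\Theta(u_k,v_k)$ is nonnegative, and it equals $v_k^2$ for a steep pair. Furthermore, $|\Theta(a,v)-\Theta(a,v')|\le R(|v|+|v'|)|v-v'|$. Shifting the summation index, we find

$$h^2\sigma_h\le\sum_k\big(\Theta(u_{k+h},v_k)-\Theta(u_{k+h},v_{k+h})\big)\le2R\|v\|_2\|v(\cdot+h)-v\|_2,$$

which is (3.21).

*Step 3: averaging over scales.* The sequence $w_h$ is the mean of $h$ translates of $w$, so $\|w_h\|_2\le\|w\|_2$. For $0<|\xi|\le\pi$, the corresponding Fourier multiplier $m_h$ satisfies

$$|m_h(\xi)|\le\min\big(1,\pi/(h|\xi|)\big),\qquad|1-m_h(\xi)|\le\min(2,h|\xi|).$$

Let $\psi(t)=\min(t,2\pi/t)$, with $\psi(0)=0$, and let $\gamma_h=\|\psi(h|\xi|)\hat w\|_2$, using the unitary Fourier transform. By Plancherel's theorem and (3.21),

$$|\langle w_h,w-w_h\rangle|\le\|w\|_2\gamma_h,\qquad\sigma_h\le2R\|w\|_2\gamma_h.$$

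Summing two geometric series gives $\sum_{i\ge0}\gamma_{2^i}^2\le25\|w\|_2^2$.

Put $A_h=G+(M+\theta)L_1-ML_h$. For $h\ge2R$, (3.19) and (3.20) yield

$$\begin{aligned}
c^{-1}\langle A_hx,x^*\rangle&\ge\tfrac\theta2\|w\|_2^2+2M\langle w_h,w-w_h\rangle-M(1+C)\sigma_h\\
&\ge\tfrac\theta2\|w\|_2^2-2M\big(1+R(1+C)\big)\|w\|_2\gamma_h.
\end{aligned}$$

Let $A^\theta$ be the mean of $A_h$ over $J$ distinct powers of two $h\ge2R$. The mean of the corresponding $\gamma_h$ is at most $5\|w\|_2/\sqrt J$. For $J$ large, independently of $N$, the operator $A^\theta$ is therefore accretive. Its norm is at most $8M+5$.

*Step 4: an unstable eigenvalue.* At the frequency $\xi=2\pi/N$, the operator $A^\theta$ has the eigenvalue $\lambda=i\sin\xi+\theta\xi^2+O(\xi^4)$. Thus $2\operatorname{Re}\lambda/|\lambda|^2\to2\theta$ as $N\to\infty$. For all large $N$ and all $r\ge3\theta$, we have $|1-r\lambda|>1$, so $I-rA^\theta$ has an unbounded real orbit. Since the norm bound does not depend on $\theta$, this proves the assertion about $\ell^p_d$.

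The $\ell^p$-direct sum of these operators for $\theta=1,\frac12,\frac13,\dots$ is the required operator on $\ell^p$. Letting it act pointwise on $L^p((0,1);\ell^p)$, which is isometric to $L^p(0,1)$, completes the proof. □

## 4. Applications

In this section, $X$ is finite-dimensional, smooth, strictly convex, and rotation-free, and $K$ and $\varepsilon$ are as in (3.15).

Let $C\subset X$ be a nonempty closed convex set admitting a sunny nonexpansive retraction $Q_C:X\to C$. Equivalently [18],

$$\langle w-Q_Cw,\mathcal J(y-Q_Cw)\rangle\le0,\qquad w\in X,\ y\in C. \tag{4.1}$$

Examples are $C=X$ and any product of closed intervals in $\ell^p_d$.

### 4.1. Variational Inequalities

Given $A:C\to X$, we seek $x\in C$ such that

$$\langle Ax,\mathcal J(y-x)\rangle\ge0,\qquad y\in C. \tag{4.2}$$

Aoyama, Iiduka, and Takahashi [4] studied this problem for inverse strongly accretive $A$. In the present spaces, accretivity and Lipschitz continuity suffice.

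**Corollary 4.1.** *Let $A:C\to X$ be accretive and $L$-Lipschitz, and suppose that (4.2) has a solution. If $r_n>0$, $r_nL\le\varepsilon$, and $\sum r_n=\infty$, then for every $x_0\in C$ the sequence*

$$x_n=Q_C(x_{n-1}-r_nAx_{n-1})$$

*has finite length and converges to a solution of (4.2).*

*Proof.* For $x\in C$, put $Bx=\{v:\langle v,\mathcal J(y-x)\rangle\le0\text{ for all }y\in C\}$, and let $Bx=\emptyset$ elsewhere. This operator is accretive. By (4.1), it is $m$-accretive with $J_r^B=Q_C$. The zeros of $AQ_C+B$ are the solutions of (4.2), so Theorem 3.7 applies to $AQ_C$ and $B$. □

### 4.2. Fixed Points of Lipschitz Pseudocontractions

A mapping $T:C\to C$ is a *pseudocontraction* if $I-T$ is accretive. Chidume and Mutangadura [19] showed that Mann's iteration can fail for a Lipschitz pseudocontraction of the Euclidean disk. In the present spaces, it converges when the steps are small.

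**Corollary 4.2.** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with a fixed point. If $0<r_n\le\varepsilon/(1+L)$ and $\sum r_n=\infty$, then for every $x_0\in C$ the sequence*

$$x_n=(1-r_n)x_{n-1}+r_nTx_{n-1}$$

*has finite length and converges to a fixed point of $T$.*

*Proof.* Apply Corollary 4.1 to $A=I-T$. The retraction has no effect because $C$ is convex and $r_n\le1$. Taking $y=Tx$ in (4.2) shows that its solutions are exactly the fixed points of $T$. □

### 4.3. Maximal Regularity for Evolution Equations

Let $F$ be $m$-accretive, $x_0\in\overline{\operatorname{dom}F}$, and $h\in L^1(0,T;X)$. Consider

$$u'+Fu\ni h,\qquad u(0)=x_0. \tag{4.3}$$

Put $r=T/N$, and let $h_n$ be the mean of $h$ on $((n-1)r,nr)$. The mild solution of (4.3) is the uniform limit, as $N\to\infty$, of the piecewise affine interpolants of $x_n=J_r^F(x_{n-1}+rh_n)$. In the following estimates, $K$ depends on neither $F$ nor $T$.

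**Corollary 4.3.** *The mild solution has bounded variation, and*

$$\operatorname{Var}(u;[0,T])\le K\big(\|u(T)-x_0\|+\|h\|_{L^1}\big).$$

*If $f_0\in Fx_0$ and $h\in L^s(0,T;X)$ with $1<s\le\infty$, then $u\in W^{1,s}(0,T;X)$ and*

$$\|u'\|_{L^s}\le KT^{1/s}\|f_0\|+(1+Ks')\|h\|_{L^s},\qquad\frac1s+\frac1{s'}=1.$$

*Proof.* The points $x_n$ form a chain with $e_n=-rh_n$. The first estimate follows from Theorem 3.5 and the lower semicontinuity of the variation.

For the second, the interpolant has derivative $h_n-f_n$ on the $n$th interval. Theorem 3.6 gives

$$\|f_n\|\le K\Big(\|f_0\|+\max_{0\le m<n}\frac1{n-m}\sum_{k=m+1}^n\|h_k\|\Big).$$

The one-sided discrete Hardy–Littlewood maximal operator has norm at most $s'$ on $\ell^s$. Together with Jensen's inequality, this gives the stated bound for the interpolants. It passes to $u$ by weak compactness, or weak* compactness when $s=\infty$. □
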